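\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\varepsilon}

\title{Prior-free deterministic implementation in single-item auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic auctions that reproduce the outcome of a randomized auction are usually tuned to the prior.
We ask whether the tuning can be dropped.
Call a randomized single-item auction prior-free implementable if one sequence of deterministic dominant-strategy incentive-compatible (DSIC) auctions reproduces its interim allocations, in the limit, under every independent prior with densities.
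For universally truthful auctions with $n$ buyers, we show that every auction becomes prior-free implementable after scaling by $1-O(\log n/n)$, and that this order is optimal in the worst case.
For continuous auctions, we find a topological obstruction: the proportional and softmax auctions are not prior-free implementable for any $n\ge2$.
More generally, a prior-free implementable auction that is continuous away from the origin and never serves a zero bid must withhold the item with probability at least $n^{-3n}$ at some nonzero profile.
The least such probability is exactly $1/4$ for three buyers, and at most $4^{-(n-4)/3}$ in general.
\end{abstract}

\section{Introduction}
A seller who cannot randomize credibly may try to use the bids in place of a coin.
Liu et al.~\cite{liu} study how far this goes in single-item auctions, by asking which (revenue, welfare) pairs and which interim allocations are implemented by deterministic DSIC auctions.
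Their constructions work in quantile space.
To serve one buyer with a prescribed probability, they test whether another buyer's value lies below a suitable quantile.
The deterministic auction therefore depends on the prior, even when the randomized auction that it replaces does not.

This paper asks whether a deterministic DSIC auction can replace a randomized one \emph{under all priors at once}.
Exact agreement under all priors would force the two allocation rules to coincide almost everywhere, so we ask for agreement in the limit along a sequence of auctions.
Randomness is easy to find, because the late digits of a bid are nearly uniform under any prior with a density.
The difficulty is that a buyer must not be able to win by manipulating her own digits, and any buyer may be the winner.

Our starting point is the last theorem of \cite{liu}.
It states that constant interim allocations $c_1,c_2,c_3$ for three buyers are implementable by a deterministic DSIC auction if and only if
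\begin{equation}\label{eq:three}
c_1+c_2+c_3+2\sqrt{c_1c_2c_3}\le 1 .
\end{equation}
Under a prior concentrated near one profile, a continuous allocation rule has nearly constant interim allocations.
So \eqref{eq:three} is the local form of our question for three buyers, and it shows that some probability of sale must be given up.
With four or more buyers this local obstruction disappears, since every feasible constant profile is then implementable \cite{he}.
We study what remains, for two classes of auctions.

\subsection{Implementation of Universally Truthful Auctions}
A universally truthful auction is a lottery over deterministic DSIC auctions.
One way to remove the lottery is to exclude a buyer and use her bid as the seed.
Without a prior this gives no guarantee, because she may account for all of the welfare.
We want every type of every buyer to keep almost all of her allocation, and we determine the order of the loss that this requires.

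\subsection{Implementation of Continuous Auctions}
The proportional auction (a raffle) and the softmax auction use randomness to make winning probabilities continuous in the bids.
Since constant allocations cause no difficulty for $n\ge4$, one might expect these auctions to be implementable without loss when $n$ is large.
We show that this fails for every $n\ge 2$.
The reason is global: for $n\ge6$ the proportional auction can be implemented on each of two regions that cover the bid space, but not on their union.

\subsection{Our Results}
Throughout, values are independent and have densities, and implementation is in the limiting sense of Definition~\ref{def:pfi}.
\begin{itemize}
\item Universally truthful auctions.
For every such auction $x$, the auction $(1-(e+o(1))\ln n/n)\,x$ is prior-free implementable (Theorem~\ref{thm:upper}).
Interim allocations are scaled by this factor under every prior, and so are revenue and welfare when the means are finite.
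Conversely, there are a fair lottery over two deterministic auctions and $2n-2$ priors such that every deterministic DSIC auction, under one of these priors, lowers some buyer's winning probability by $\Omega(\log n/n)$ (Theorem~\ref{thm:lower}).
\item Continuous auctions.
For every $n\ge2$, the proportional and softmax auctions are not prior-free implementable, and finitely many priors witness this (Theorem~\ref{thm:top} and Corollary~\ref{cor:prop}).
Among prior-free implementable auctions that are continuous away from the origin and never serve a zero bid, the least worst-case probability of no sale lies between $n^{-3n}$ and $4^{-(n-4)/3}$.
It equals $1/4$ for three buyers (Theorem~\ref{thm:waste}).
\end{itemize}

\subsection{Related Work}
For a fixed prior, every Bayesian incentive-compatible (BIC) auction has the interim allocations of a randomized DSIC auction \cite{mv,ggkms}, and, if the prior is atomless, of a deterministic BIC auction \cite{chen}.
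Yang and Yang~\cite{yang} and Liu et al.~\cite{liu} show that with two agents one cannot in general have both determinism and dominant strategies.
Andreyanov et al.~\cite{aks} relate extreme interim allocations to score rules.
These results all concern one given prior.
Our positive results use no prior, and our separations hold for arbitrarily many buyers.
Drawing randomness from the fine structure of a type is the classical idea behind purification \cite{mw}.

The closest prior-free work concerns digital goods.
Aggarwal et al.~\cite{agg} use hat puzzles to derandomize auctions while keeping a constant fraction of the revenue, up to an additive loss.
Ben-Zwi et al.~\cite{bnw} keep asymptotically all of it.
Their guarantees hold at every bid profile and concern total revenue from many winners.
We have a single item, average over a prior, and track each buyer's allocation.
To our knowledge this question has not been studied.

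An auction in which no buyer affects her own allocation is an impartial selection rule.
Holzman and Moulin~\cite{hm} build such rules by letting groups choose candidates and letting the other agents choose among the candidates.
Lemma~\ref{lem:merge} adapts this idea.
He et al.~\cite{he} study the same objects as packings of cylinders.

Theorem~\ref{thm:upper} adapts the tribes function of Ben-Or and Linial~\cite{bl}.
Theorem~\ref{thm:lower} uses Keller's extension \cite{keller} of the influence theorems of \cite{kkl,bkkkl}, with an additional argument for auctions that may withhold the item.
The face-by-face coning in Lemma~\ref{lem:margin} is inspired by Gromov's overlap theorem \cite{gromov} and Karasev's proof of it \cite{karasev}.

\section{Preliminaries}\label{sec:prelim}
One item is offered to $n\ge2$ buyers with values $\bv\in\Rp^n$.
A \emph{DSIC auction} is a Borel map $x:\Rp^n\to[0,1]^n$ such that $\sum_i x_i\le1$ and each $x_i$ is nondecreasing in $v_i$.
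Buyer $i$ pays $v_ix_i(\bv)-\int_0^{v_i}x_i(t,\bv_{-i})\,dt$ \cite{myerson}.
The auction is \emph{deterministic} if it takes values in $\{0,1\}^n$.
It is \emph{universally truthful} if $x(\bv)=\int_0^1x^\omega(\bv)\,d\omega$ for a jointly Borel family of deterministic DSIC auctions $x^\omega$.
In a deterministic DSIC auction $d$, buyer $i$ has the critical bid
\[
\theta_i(\bv_{-i})=\inf\{t\ge0: d_i(t,\bv_{-i})=1\}\in[0,\infty].
\]

The \emph{proportional} auction and the \emph{softmax} auction with parameter $\lambda>0$ are
\[
x_i(\bv)=\frac{v_i}{\sum_j v_j}\quad(\text{with } x(\boldsymbol 0)=\boldsymbol 0)
\qquad\text{and}\qquad
x_i(\bv)=\frac{e^{\lambda v_i}}{\sum_j e^{\lambda v_j}} .
\]
Both are universally truthful: draw independent standard exponential variables $E_i$ and maximize $v_i/E_i$ or $e^{\lambda v_i}/E_i$.

A \emph{prior} is a product $F=F_1\times\dots\times F_n$ of distributions on $\Rp$ with densities $f_i$.
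The interim allocation is $x_i^F(v_i)=\E_{\bv_{-i}}[x_i(v_i,\bv_{-i})]$.
A \emph{box} is a product of bounded intervals in $\Rp$ of positive length.
We write $x_i[Q]$ for the average of $x_i$ over a box $Q$, which is buyer $i$'s winning probability under the uniform prior on $Q$.

\begin{definition}[Prior-free implementability]\label{def:pfi}
A sequence $(d^k)$ of deterministic DSIC auctions implements a DSIC auction $x$ if, for every prior $F$ and every buyer $i$,
\[
\int\big|(d^k)_i^F(v_i)-x_i^F(v_i)\big|\,dF_i(v_i)\longrightarrow0 .
\]
If such a sequence exists, then $x$ is prior-free implementable.
\end{definition}

The displayed error is Lipschitz in the densities for the $L^1$ norm, uniformly in $k$.
So a single $d^k$ achieves any given accuracy on a whole $L^1$-compact family of priors, for example all priors on $[0,1]^n$ whose densities obey a given Lipschitz bound.

\begin{lemma}\label{lem:box}
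A sequence $(d^k)$ of deterministic DSIC auctions implements $x$ if and only if $d_i^k[Q]\to x_i[Q]$ for every buyer $i$ and box $Q$.
In that case its expected revenue and welfare converge to those of $x$ under every prior with finite means.
\end{lemma}

In our constructions we treat the late digits of a bid as a separate message.

\begin{definition}[Seeded auctions]
A seeded auction is a Borel map $g:\Rp^n\times[0,1)^n\to\{0,1\}^n$ with $\sum_ig_i\le1$, such that each $g_i(\bv,\br)$ is nondecreasing in $v_i$ and does not depend on the seed $r_i$.
Its mean is $\bar g(\bv)=\E_{\br}[g(\bv,\br)]$ for uniform $\br$.
\end{definition}

\begin{lemma}\label{lem:seed}
The mean of a seeded auction is prior-free implementable.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.
By dealing out its binary digits, we may split a seed into finitely many independent uniform variables.

\section{Implementation of Universally Truthful Auctions}\label{sec:ut}
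\subsection{Equivalence up to a Factor $1-O(\log n/n)$}
\begin{theorem}\label{thm:upper}
Let $n\ge9$, $b=\lceil\ln n\rceil$ and $m=\lfloor n/b\rfloor$.
For every universally truthful auction $x$, the auction $(1-e/m)\,x$ is prior-free implementable.
\end{theorem}

The idea is to form $m$ teams of $b$ buyers and let the seeds elect one team, which draws $\omega$.
The winner of $x^\omega$ is served only if her teammates' seeds already rule out the election of her own team.
She then has no influence on $\omega$, and this happens with probability at least $1-e/m$.
Appendix~\ref{app:upper} gives the proof.

\subsection{A Matching Lower Bound}
Let $I_j=[j-1,j)$.
For $n\ge3$, let $x^*$ be the following auction.
\begin{itemize}
\item With probability $1/2$, the item goes to buyer $j\in\{3,\dots,n\}$ if $v_1\in I_j$, and to buyer 2 if there is no such $j$.
\item With probability $1/2$, the item goes to buyer $j\in\{3,\dots,n\}$ if $v_2\in I_j$, and to buyer 1 if there is no such $j$.
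\end{itemize}
In neither branch does a buyer affect her own allocation, so $x^*$ is universally truthful.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
For each $n\ge3$ there are $2n-2$ boxes such that every deterministic DSIC auction $d$ satisfies
\[
d_i[Q]<x_i^*[Q]-c\,\frac{\ln n}{n}
\]
for some buyer $i$ and one of these boxes $Q$.
\end{theorem}

Buyer 1 can nominate any rival $j\ge3$ by raising her bid, and doing so cannot make her lose.
Hence the event that she wins must be almost insensitive to each rival's bid, and the same holds for buyer 2.
The next lemma limits this.
A \emph{$j$-cylinder} is a Borel subset of the unit cube whose indicator does not depend on coordinate $j$.

\begin{lemma}\label{lem:kkl}
There is an absolute constant $c>0$ with the following property.
Let $n\ge3$ and $\eps>0$, and let $A,B\subseteq(0,1)^n$ be disjoint Borel sets, each of measure at least $1/2-\eps$.
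Suppose that for every $j$, each of $A$ and $B$ lies in some $j$-cylinder of measure at most $1/2+\eps$.
Then $\eps>c\ln n/n$.
\end{lemma}

The lemma and the theorem are proved in Appendices~\ref{app:kkl} and~\ref{app:lower}.
Theorem~\ref{thm:lower} involves finitely many boxes, so by Lemma~\ref{lem:box} its bound passes to limits.
Together with Theorem~\ref{thm:upper} it gives the following.

\begin{corollary}
The infimum of the $\eps\in[0,1]$ such that $(1-\eps)x$ is prior-free implementable for every universally truthful $n$-buyer auction $x$ is $\Theta(\log n/n)$.
\end{corollary}

\section{Implementation of Continuous Auctions}\label{sec:cont}
\subsection{Nonequivalence for Every Number of Buyers}
The auction $x^*$ was designed to be hard.
We now show that some loss is unavoidable for the usual continuous auctions too.
For $L>0$ let $\Sigma_L=\{\bv\in\Rp^n:\sum_iv_i=L\}$.

\begin{theorem}\label{thm:top}
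Let $n\ge2$, and let $\gamma\ge0$ and $\eps>0$ satisfy $\gamma+n\eps<n^{-3n}$.
Let $x$ be a DSIC auction that is continuous at every point of $\Sigma_L$ and satisfies
\[
\sum_{i:\,v_i>0}x_i(\bv)\ge1-\gamma\qquad\text{for all }\bv\in\Sigma_L .
\]
Then there are finitely many boxes such that every deterministic DSIC auction $d$ has $d_i[Q]<x_i[Q]-\eps$ for some buyer $i$ and one of these boxes $Q$.
In particular, $x$ is not prior-free implementable.
\end{theorem}

For the proportional auction we may take $\gamma=0$.
For the softmax auction we may take $\gamma=ne^{-\lambda L/n}$ with $L$ large, since some bid is at least $L/n$.

\begin{corollary}\label{cor:prop}
For every $n\ge2$ and $\lambda>0$, neither the proportional nor the softmax auction is prior-free implementable.
The conclusion of Theorem~\ref{thm:top} holds for both with $\eps=n^{-3n-2}$.
\end{corollary}

The theorem rests on a property of all deterministic DSIC auctions: at every scale there is a prior under which, with probability bounded below, nobody wins by a clear margin.
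Let $\delta=L/N$ for a positive integer $N$.
Let $\mathcal Q_\delta$ be the finite set of cubes $\ba+[0,\delta]^n$ whose corner $\ba\in\delta\mathbb Z_{\ge0}^n$ is within $\ell_\infty$-distance $\delta$ of $\Sigma_L$.
Call a profile \emph{decisive} if $v_i>\theta_i(\bv_{-i})+3\delta$ for some $i$.

\begin{lemma}\label{lem:margin}
For every deterministic DSIC auction with $n\ge2$ buyers, there is a cube in $\mathcal Q_\delta$ in which a uniform profile fails to be decisive with probability greater than $n^{-3n}$.
\end{lemma}

We outline the argument.
If the lemma failed, the Lov\'asz local lemma would let us attach bids to the faces of a fine triangulation of $\Sigma_L$ so that all profiles assembled from nested faces are decisive.
A Sperner-type construction selects an odd number of these profiles.
But a decisive winner still wins after a small change of her own bid, and this matches the selected profiles in pairs.

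Theorem~\ref{thm:top} follows because lowering a bid slightly has almost no effect on a continuous auction.
A deterministic auction that imitates it must therefore be decisive with high probability in every cube.
The proofs are in Appendices~\ref{app:margin} and~\ref{app:top}.

\subsection{Equivalence on Part of the Bid Space}
The obstruction to the proportional auction vanishes if the seller knows three buyers who together bid at most half of the total.

\begin{proposition}\label{prop:local}
Let $n\ge4$ and let $T$ be a set of three buyers.
Some prior-free implementable auction agrees with the proportional auction at every profile with $\sum_{i\in T}v_i\le\frac12\sum_{i}v_i$.
\end{proposition}

The proof, in Appendix~\ref{app:local}, uses the cyclic construction behind \eqref{eq:three}.
For $n\ge6$, the regions given by two disjoint triples cover all profiles.

\subsection{The Least Probability of No Sale}
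\begin{definition}[Soft auctions]
A DSIC auction $x$ is soft if it is continuous on $\Rp^n\setminus\{\boldsymbol 0\}$ and $x_i(\bv)=0$ whenever $v_i=0$.
Its waste is $\sup_{\bv\ne\boldsymbol 0}\big(1-\sum_ix_i(\bv)\big)$.
Let $W_n$ be the infimum of the waste over soft prior-free implementable auctions with $n$ buyers.
\end{definition}

Theorem~\ref{thm:upper}, applied to the proportional auction, gives $W_n=O(\log n/n)$.
In fact $W_n$ is much smaller.

\begin{theorem}\label{thm:waste}
For every $n\ge2$ we have $n^{-3n}\le W_n\le4^{-(n-4)/3}$.
Moreover, $W_3=1/4$.
\end{theorem}

The upper bound uses the following lemma, proved in Appendix~\ref{app:merge}.

\begin{lemma}\label{lem:merge}
Let $G$ and $H$ be disjoint groups of at least two buyers each.
Suppose that they have seeded auctions with soft means, of wastes $\eps_G$ and $\eps_H$.
Then $G\cup H$ has a seeded auction with a soft mean of waste at most $\eps_G\eps_H$.
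\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:waste}]
If $x$ is soft and prior-free implementable, then $\max_{\Sigma_1}(1-\sum_ix_i)\ge n^{-3n}$ by Theorem~\ref{thm:top}.
This is the lower bound.

For three buyers, let each pair $i<j$ be compared using the seed of the third buyer $k$.
Buyer $i$ beats $j$ if $(1-r_k)v_i>r_kv_j$, and $j$ beats $i$ if the opposite strict inequality holds.
A buyer wins if she beats both others.
This is a seeded auction.
Its mean is $v_i^2/((v_i+v_j)(v_i+v_k))$ if $v_i>0$, and $0$ otherwise.
Away from the origin, continuity is in question only at points such as $v_i=v_j=0<v_k$, where it follows from the upper bound $v_i/(v_i+v_k)$.
So the mean is soft.
At positive profiles the probability of no sale is
\[
\frac{2v_1v_2v_3}{(v_1+v_2)(v_2+v_3)(v_1+v_3)}\le\frac14
\]
by the AM--GM inequality, and the bound extends to all nonzero profiles by continuity.

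For two buyers, never selling is a seeded auction with a soft mean of waste 1.
Split the $n$ buyers into triples and at most two pairs, and merge the groups by Lemma~\ref{lem:merge}.
There are at least $(n-4)/3$ triples, so Lemma~\ref{lem:seed} gives the upper bound, and also $W_3\le1/4$.

It remains to show $W_3\ge1/4$.
Let $(d^k)$ implement a soft three-buyer auction $x$.
Put $X_i=\{\bv\in\Sigma_1:x_i(\bv)=\max_jx_j(\bv)\}$.
These sets are closed, and every $\bv\in\Sigma_1$ lies in some $X_i$ with $v_i>0$.
By the Knaster--Kuratowski--Mazurkiewicz lemma they share a point $\ba$, where $x_1=x_2=x_3=t$, say.
If $t=0$, the waste is 1.
Otherwise all $a_i$ are positive.
Take $0<\delta<\min_ia_i$ and $Q=\ba+[0,\delta]^3$.
On $Q$, the rule that serves $i$ when $d_i^k(a_i,\bv_{-i})=1$ is feasible by monotonicity.
It is deterministic and DSIC, and under the uniform prior on $Q$ it has constant interim allocations $c_i\ge d_i^k[Q-\delta\be_i]$.
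These satisfy \eqref{eq:three} by \cite[Theorem 5]{liu}.
Letting $k\to\infty$ and then $\delta\to0$ gives $3t+2t^{3/2}\le1$.
Hence $t\le1/4$, and the waste is at least $1-3t\ge1/4$.
\end{proof}

\section{Discussion}
A seller with neither a coin nor a prior can imitate any universally truthful auction up to a loss of order $\log n/n$, and no better in the worst case.
For the proportional and softmax auctions, no number of buyers removes the loss entirely.
We leave two questions open.
The first is the order of $\log(1/W_n)$, which we place only between $\Omega(n)$ and $O(n\log n)$.
The second is the least loss for the proportional auction itself, since our exponential upper bound is attained by a different soft auction.

\appendix
\section{OMITTED PROOFS FROM SECTION \ref{sec:prelim}}\label{app:prelim}
\subsection{Proof of Lemma \ref{lem:box}}
\begin{proof}
The ``only if'' direction follows by taking the uniform prior on $Q$.

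Conversely, suppose that the box averages converge.
Indicators of boxes span a dense subspace of $L^1(\Rp^n)$, and allocations lie in $[0,1]$.
Hence
\begin{equation}\label{eq:weak}
\int h\,d_i^k\,d\bv\longrightarrow\int h\,x_i\,d\bv\qquad\text{for all }h\in L^1(\Rp^n).
\end{equation}
Fix a prior $F$.
The functions $(d^k)_i^F$ are nondecreasing and uniformly bounded, so by Helly's theorem every subsequence has a pointwise convergent subsequence.
Apply \eqref{eq:weak} with $h=\mathbf 1[v_i\in D]\prod_jf_j(v_j)$ for Borel sets $D$.
It shows that the pointwise limit equals $x_i^F$ almost everywhere with respect to $F_i$.
Bounded convergence then gives the convergence in Definition~\ref{def:pfi}.

Write $f_{-i}=\prod_{j\ne i}f_j(v_j)$.
Buyer $i$'s contribution to welfare is the integral of her allocation against $v_if_i(v_i)f_{-i}$.
By Fubini's theorem, her expected payment is its integral against $(v_if_i(v_i)-1+F_i(v_i))f_{-i}$.
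Both functions are integrable when the means are finite, so \eqref{eq:weak} applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:seed}}
\begin{proof}
For a positive integer $k$ and a shift $\bs\in[0,1)^n$, define
\[
d^{k,\bs}(\bv)=g\Big(\frac{\lfloor k\bv\rfloor+\bs}{k},\;k\bv-\lfloor k\bv\rfloor\Big),
\qquad
y^{k,\bs}(\bv)=\bar g\Big(\frac{\lfloor k\bv\rfloor+\bs}{k}\Big),
\]
with floors taken coordinatewise.
Since $g_i$ ignores $r_i$, the auction $d^{k,\bs}$ is deterministic and DSIC.
On each cell of the grid of side $1/k$, the function $y^{k,\bs}$ is constant and equals the average of $d^{k,\bs}$.

If $\bs$ is uniform, then $(\lfloor k\bv\rfloor+\bs)/k$ is uniform on the cell of $\bv$.
By the Lebesgue differentiation theorem, $\E_{\bs}\|y^{k,\bs}(\bv)-\bar g(\bv)\|_1\to0$ for almost every $\bv$.
By dominated convergence and Fubini's theorem, we can therefore fix shifts $\bs_k$ with
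\[
\int\|y^{k,\bs_k}(\bv)-\bar g(\bv)\|_1\,e^{-\|\bv\|_1}\,d\bv\longrightarrow0 .
\]
For any box $Q$, the cells that meet its boundary have total volume $O(1/k)$.
Hence $d_i^{k,\bs_k}[Q]\to\bar g_i[Q]$, and Lemma~\ref{lem:box} applies.
\end{proof}

\section{OMITTED PROOFS FROM SECTION \ref{sec:ut}}
\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
For $n\ge9$ we have $b\ge3$ and $m\ge3$.
Form disjoint teams $T_1,\dots,T_m$ of size $b$, with $1\in T_1$.
Split each seed $r_i$ into independent uniform variables $s_i$ and $\omega_i$.
The score of team $t$ is $S_t=\max_{j\in T_t}s_j$.
Elect the team with the lowest score, breaking ties by index, and let $\omega^*$ be the variable $\omega_j$ of its first member.
Call a buyer $i\in T_t$ \emph{eligible} if
\[
\max_{j\in T_t\setminus\{i\}}s_j>\min_{t'\ne t}S_{t'} .
\]
Call a buyer in no team eligible exactly when buyer 1 is.
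Set $g_i(\bv,\br)=\mathbf 1[i\text{ is eligible}]\;x_i^{\omega^*}(\bv)$.

Whether $i$ is eligible does not depend on $r_i$.
If she is eligible, then for every $r_i$ the same team is elected and she is not in it, so $\omega^*$ does not depend on $r_i$ either.
Feasibility and monotonicity are inherited from $x^{\omega^*}$.
Thus $g$ is a seeded auction.

The variable $\omega^*$ is uniform and independent of $(s_1,\dots,s_n)$.
All buyers are ineligible with the same probability $q$, so $\bar g=(1-q)x$.
Let $M=\min_{t\ne1}S_t$.
Each $S_t^{\,b}$ is uniform, so $M^b$ is the minimum of $m-1$ independent uniform variables and has mean $1/m$.
By Jensen's inequality and $m\le e^b$,
\[
q=\E[M^{b-1}]\le\big(\E[M^b]\big)^{(b-1)/b}=\frac{m^{1/b}}{m}\le\frac em .
\]
Finally, apply this construction to the universally truthful auction $\frac{1-e/m}{1-q}\,x$ and use Lemma~\ref{lem:seed}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kkl}}\label{app:kkl}
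Let $\psi(t)=t\ln(1/t)$ with $\psi(0)=0$, and let $\mathrm{Ent}(t)=(\psi(t)+\psi(1-t))/\ln2$.
For a Borel set $A\subseteq(0,1)^n$ of measure $|A|$, let $\alpha_j(u_{-j})$ be the length of its section in direction $j$.
Put $\mathrm{Inf}_j(A)=\E[\mathrm{Ent}(\alpha_j)]$.
We use the following result.

\medskip\noindent
\textbf{Keller's theorem} \cite[Proposition 4]{keller}: there is an absolute constant $c_0>0$ such that, if $\mathrm{Inf}_j(A)\le\eta$ for all $j$, then
$\sum_j\mathrm{Inf}_j(A)\ge c_0|A|(1-|A|)\ln(1/\eta)$.

\begin{proof}
We first make the sets monotone, as in \cite{bkkkl}.
To compress in direction $k$, replace each section of $A$ in that direction by the open top segment of the same length, and each section of $B$ by the open bottom segment of the same length.
The two sets keep their measures and remain disjoint.
Compression preserves inclusion and maps a $j$-cylinder to a $j$-cylinder of the same measure, so the hypotheses are preserved.
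It also preserves monotonicity in every other direction.
After compressing in directions $1,\dots,n$, we may assume that $A$ is increasing and $B$ is decreasing.

Let $\alpha_j$ and $\beta_j$ be the section lengths of $A$ and $B$.
A line in direction $j$ that meets $A$ lies in every $j$-cylinder containing $A$.
Hence
\begin{equation}\label{eq:shadow}
\E\big[(1-\alpha_j)\mathbf 1[\alpha_j>0]\big]\le\tfrac12+\eps-|A|\le2\eps,
\end{equation}
and likewise for $\beta_j$.
Since $\psi(t)\le(1-t)\mathbf 1[t>0]$, we get $\E[\psi(\alpha_j)]\le2\eps$ and $\E[\psi(\beta_j)]\le2\eps$.

Next we bound the terms $\psi(1-\alpha_j)$ by comparing $A$ with $B$.
Let $Y(u)=\sum_j\psi'(u_j)$.
The variables $\psi'(u_j)=-\ln u_j-1$ are independent, with mean 0 and variance 1, so $\E[Y^2]=n$.
On a line in direction $j$, the complement of $A$ and the set $B$ are bottom segments of lengths $1-\alpha_j$ and $\beta_j$.
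Let $U$ be the complement of $A\cup B$, so that $|U|\le2\eps$.
Integrating $\psi'(u_j)$ along these lines and applying the Cauchy--Schwarz inequality gives
\[
\sum_j\E\big[\psi(1-\alpha_j)-\psi(\beta_j)\big]=\int_UY\le\sqrt{2\eps n}.
\]
Therefore
\begin{equation}\label{eq:total}
\sum_j\mathrm{Inf}_j(A)\le\frac{4\eps n+\sqrt{2\eps n}}{\ln 2}\le6\eps n+3\sqrt{\eps n}.
\end{equation}

The bounds $\psi(t)\le\sqrt t$ and $\psi(1-t)\le t$ give $\mathrm{Ent}(t)\le3\sqrt{\min(t,1-t)}$.
By \eqref{eq:shadow} and Jensen's inequality, $\mathrm{Inf}_j(A)\le3\sqrt{2\eps}\le5\sqrt\eps$.

If $\eps\ge1/(25\sqrt n)$, then $\eps\ge\ln n/(25n)$ and we are done.
Otherwise $\mathrm{Inf}_j(A)\le n^{-1/4}$ for all $j$, and $|A|(1-|A|)\ge1/4-\eps^2\ge1/5$.
Keller's theorem and \eqref{eq:total} give $6\eps n+3\sqrt{\eps n}\ge(c_0/20)\ln n$.
Since $\ln n\ge1$, this implies $\eps n>c\ln n$ for an absolute constant $c>0$.
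\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
The boxes are obtained from the unit cube $I_2^n$ by changing one or two sides.
For $i\in\{1,2\}$, the box $Q_i$ has side $I_1$ in coordinate $i$.
For $i\in\{1,2\}$ and $j\ge3$, the box $Q_{ij}$ has side $I_j$ in coordinate $i$ and side $I_1$ in coordinate $j$.
These are $2n-2$ boxes, and $x_i^*[Q_i]=x_j^*[Q_{ij}]=1/2$.

Let $\eps=c\ln n/n$, with $c$ from Lemma~\ref{lem:kkl}.
Suppose that a deterministic DSIC auction $d$ has $d_i[Q_i]\ge1/2-\eps$ and $d_j[Q_{ij}]\ge1/2-\eps$ for all these $i$ and $j$.
Define
\[
A=\{\bv\in I_2^n:d_1(1,\bv_{-1})=1\},\qquad B=\{\bv\in I_2^n:d_2(1,\bv_{-2})=1\}.
\]
By monotonicity, $|A|\ge d_1[Q_1]$ and $|B|\ge d_2[Q_2]$.
Also by monotonicity, buyer 1 wins on $A$ and buyer 2 wins on $B$, so the sets are disjoint.
Thus $A$ is itself a 1-cylinder of measure at most $1/2+\eps$.
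It also lies in the complement of $B$, a 2-cylinder of measure at most $1/2+\eps$.

Now fix $j\ge3$.
For $t\in I_j$, let $D_t$ be the set of $\bv\in I_2^n$ such that buyer $j$ wins after $v_1$ is replaced by $t$ and $v_j$ by $1$.
This is a $j$-cylinder.
By monotonicity, the average of $|D_t|$ over $t\in I_j$ is at least $d_j[Q_{1j}]$, so some $t$ has $|D_t|\ge1/2-\eps$.
If $\bv\in A\cap D_t$, then both 1 and $j$ win at $(t,\bv_{-1})$, because $t\ge1$ and $v_j\ge1$.
This is impossible.
So $A$ lies in the complement of $D_t$, a $j$-cylinder of measure at most $1/2+\eps$.

The same argument applies to $B$.
After translating the cube and discarding its boundary, Lemma~\ref{lem:kkl} gives $\eps>c\ln n/n$, a contradiction.
\end{proof}

\section{OMITTED PROOFS FROM SECTION \ref{sec:cont}}
\subsection{Proof of Lemma \ref{lem:margin}}\label{app:margin}
We use the symmetric local lemma \cite[Chapter 5]{as}.
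It concerns finitely many events, each of probability at most $p$ and each mutually independent of all but at most $D$ of the others.
If $ep(D+1)\le1$, then with positive probability none of them occurs.

\begin{proof}
Suppose that in every cube of $\mathcal Q_\delta$, a uniform profile fails to be decisive with probability at most $n^{-3n}$.

\medskip\noindent\emph{Step 1: two complexes.}
The partial sums $y_k=v_1+\dots+v_k$ identify $\Sigma_L$ with $\{0\le y_1\le\dots\le y_{n-1}\le L\}$.
Let $K$ be its Freudenthal triangulation, cut out by the hyperplanes $y_k\in\delta\mathbb Z$ and $y_k-y_l\in\delta\mathbb Z$.
The vertices of a facet are obtained from a grid point by increasing the $n-1$ coordinates $y_k$ by $\delta$, one at a time.
So each vertex lies in at most $n\cdot(n-1)!=n!$ facets.
In the coordinates $\bv$, all vertices lie in $\delta\mathbb Z^n_{\ge0}$, and two vertices of one face differ by at most $\delta$ in each coordinate.

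For each nonempty face $\tau$ of $K$, fix a vertex $w(\tau)$ of $\tau$.
Let $S(\tau)$ be the set of buyers $j$ such that $v_j$ is not identically zero on $\tau$.
Then $|S(\tau)|\ge\dim\tau+1$.

Define a second simplicial complex $J$.
Its vertices are the pairs $(\tau,j)$ with $j\in S(\tau)$.
A set of pairs is a simplex if its buyers are distinct and its faces are totally ordered by inclusion, with repetitions allowed.
A simplex with $n$ vertices is called \emph{full}.
Let $J_\tau$ be the subcomplex induced by the pairs $(\tau',j)$ with $\tau'\subseteq\tau$.

\medskip\noindent\emph{Step 2: choosing bids.}
Give each vertex $(\tau,j)$ of $J$ an independent bid, uniform on $[w_j(\tau),w_j(\tau)+\delta]$.
A full simplex $\{(\tau_j,j):j\in[n]\}$ then carries a profile that is uniform on the cube with corner $(w_j(\tau_j))_j$.
This corner is within $\delta$ of $w(\tau)$, where $\tau$ is the largest of the $\tau_j$.
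So the cube belongs to $\mathcal Q_\delta$.

A vertex $(\tau,j)$ lies in at most $(n!)^2n^{n-1}$ full simplices.
Indeed, each of them is obtained by choosing a facet containing $\tau$, a complete flag of faces of that facet, and a member of the flag for each other buyer.
So a full simplex meets at most $(n!)^2n^n$ full simplices, itself included.
Since $n!\le n^n/2$, we have $e\,n^{-3n}(n!)^2n^n\le1$.
By the local lemma, we can fix the bids so that \emph{every full simplex carries a decisive profile}.

\medskip\noindent\emph{Step 3: a chain map.}
We use chains modulo 2, with the empty simplex as the boundary of a vertex.
We construct a dimension-preserving linear map $\Phi$ from chains of $K$ to chains of $J$, such that $\partial\Phi=\Phi\partial$ and $\Phi(\tau)$ is a chain of $J_\tau$.
Let $\Phi$ send the empty simplex to the empty simplex.

Let $\dim\tau=k$, and suppose that $\Phi$ is defined on the proper faces of $\tau$.
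Then $Z=\Phi(\partial\tau)$ is a cycle of $J_\tau$ whose simplices have $k$ vertices.
Process the buyers $j\in S(\tau)$ one at a time, as follows.
Write $Z=Z'+Z''$, where $Z'$ consists of the simplices that do not involve buyer $j$.
The cone $(\tau,j)*Z'$ is a chain of $J_\tau$.
Add its boundary to $Z$, so that the new cycle is
\[
Z''+(\tau,j)*\partial Z' .
\]
We have $\partial Z'=\partial Z''$, and no simplex of $\partial Z'$ involves $j$.
So each simplex of $\partial Z'$ arises from a simplex of $Z''$ by deleting its vertex for buyer $j$.
Consequently, every simplex of the new cycle has the same set of buyers as some simplex of $Z''$.
By induction, this set contains $j$ and all buyers processed earlier.

At the end, every remaining simplex would involve all $|S(\tau)|>k$ buyers, so the cycle is zero.
Define $\Phi(\tau)$ as the sum of the cones used.
Its boundary is $\Phi(\partial\tau)$, as required.

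\medskip\noindent\emph{Step 4: an odd count.}
For nonempty $S\subseteq[n]$, take the sum of all $(|S|-1)$-dimensional faces of $K$ on which the coordinates outside $S$ vanish, and let $C_S$ be its image under $\Phi$.
Let $C_\emptyset$ be the empty simplex.
Every simplex of $C_S$ has buyer set exactly $S$, and
\begin{equation}\label{eq:bd}
\partial C_S=\sum_{j\in S}C_{S\setminus\{j\}} .
\end{equation}
Fix $j\in S$ and count, modulo 2, the simplices with buyer set $S\setminus\{j\}$ on both sides.
This shows that the numbers of simplices in $C_S$ and in $C_{S\setminus\{j\}}$ have the same parity.
By induction, $C_{[n]}$ consists of an odd number of full simplices.

\medskip\noindent\emph{Step 5: an even count.}
Let $\rho$ be a simplex of $J$ with $n-1$ vertices.
Let $i$ be its missing buyer, $\tau_\rho$ its largest face, and $\bv_{-i}$ its bids.
Put $t_\rho=w_i(\tau_\rho)-\delta$ and
\[
\chi(\rho)=\mathbf 1[\theta_i(\bv_{-i})<t_\rho],
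\]
and extend $\chi$ linearly modulo 2.

Let $\sigma$ be a full simplex with profile $\bv$, and let $\rho$ be obtained by deleting its vertex $(\tau_i,i)$.
The faces $\tau_i$ and $\tau_\rho$ are nested, so $|w_i(\tau_i)-w_i(\tau_\rho)|\le\delta$.
Hence
\[
v_i-3\delta\le t_\rho\le v_i .
\]
By the right inequality, $\chi(\rho)=1$ implies that $i$ wins at $\bv$, so this happens for at most one $i$.
By the left inequality and decisiveness, it happens for at least one $i$.
Thus $\chi(\partial\sigma)=1$ for every full $\sigma$, and Step 4 gives $\chi(\partial C_{[n]})=1$.

On the other hand, if $\rho$ is a simplex of $C_{[n]\setminus\{i\}}$, then $\tau_\rho$ lies in $\{v_i=0\}$.
So $t_\rho<0$ and $\chi(\rho)=0$.
By \eqref{eq:bd}, $\chi(\partial C_{[n]})=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:top}}\label{app:top}
\begin{proof}
For a cube $Q\in\mathcal Q_\delta$ with corner $\ba$, let $P(Q)=\{i:a_i\ge4\delta\}$.
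For $i\in P(Q)$, let $Q^i=Q-4\delta\be_i$.
We claim that for large $N=L/\delta$,
\begin{equation}\label{eq:shift}
\sum_{i\in P(Q)}x_i[Q^i]\ge1-n^{-3n}+n\eps\qquad\text{for all }Q\in\mathcal Q_\delta .
\end{equation}
Otherwise, by compactness, there are violating cubes with $\delta\to0$ that converge to a point $\bv\in\Sigma_L$.
Each $i$ with $v_i>0$ eventually belongs to $P(Q)$, and $x_i[Q^i]\to x_i(\bv)$ by continuity.
So the left side of \eqref{eq:shift} has lower limit at least $1-\gamma$, which exceeds the right side.
This proves the claim.

Fix such an $N$, and take the boxes $Q^i$.
Suppose that a deterministic DSIC auction $d$ has $d_i[Q^i]\ge x_i[Q^i]-\eps$ for all of them.
If $i$ wins at $\bv-4\delta\be_i$, then $v_i>\theta_i(\bv_{-i})+3\delta$.
In that case $i$ also wins at $\bv$, so these events are disjoint for different $i$.
By \eqref{eq:shift}, a uniform profile in any $Q\in\mathcal Q_\delta$ is decisive with probability at least
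\[
\sum_{i\in P(Q)}d_i[Q^i]\ge1-n^{-3n}.
\]
This contradicts Lemma~\ref{lem:margin}.
The last assertion of the theorem follows from Lemma~\ref{lem:box}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}
\begin{proof}
Let $T=\{1,2,3\}$, with indices read modulo 3.
Write $V=\sum_iv_i$ and $V_T=\sum_{i\in T}v_i$.
For $i\in T$ put $\ell_i=\sqrt{v_i/\max(V,2V_T)}$, with $\ell_i=0$ at the origin.
Then $\ell_i$ is nondecreasing in $v_i$ and nonincreasing in the other bids.
For distinct $i,j\in T$ we have $\ell_i+\ell_j\le\sqrt{2(\ell_i^2+\ell_j^2)}\le1$.

Split each seed in $T$ into $(s_i,\omega_i)$.
Buyer $i\in T$ wins if $s_{i+1}<\ell_i$ and $s_{i-1}>1-\ell_i$.
Buyers $i$ and $i+1$ cannot both win, since that would require $1-\ell_i<s_{i-1}<\ell_{i+1}$.
If nobody in $T$ wins, run the proportional auction among the other buyers, using $\omega_1$ to draw one of its deterministic components.

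No buyer's seed affects her own allocation.
A buyer outside $T$ who raises her bid can only shrink the winning events of $T$.
So this is a seeded auction.
If $V>0$ and $V_T\le V/2$, then $i\in T$ wins with probability $\ell_i^2=v_i/V$, and $j\notin T$ wins with probability $(1-V_T/V)\,v_j/(V-V_T)=v_j/V$.
At the origin nobody wins.
Lemma~\ref{lem:seed} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:merge}}\label{app:merge}
\begin{proof}
Split every seed into an inner and an outer seed.
Each group runs its own auction on its bids and inner seeds, and the winner, if any, is its \emph{candidate}.
The \emph{judge} of a group is its first member who is not the candidate.
The outer seed of the judge of $H$ supplies numbers $\xi_i$ for $i\in G$.
The outer seed of the judge of $G$ supplies $\xi_j$ for $j\in H$, and one more number $\eta$.
All these numbers are uniform on $[1,2]$, and they are independent of each other and of the candidates.
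Let $M_G$ and $M_H$ be the highest bids in the two groups.
Allocate as follows.
\begin{enumerate}
\item If $\max_{i\in G}v_i/\xi_i>M_H$, the maximizer wins, with ties broken by index.
The same rule applies with $G$ and $H$ exchanged.
The first case requires $M_G>M_H$ and the second requires $M_H>M_G$, so at most one occurs.
\item Otherwise, if there are two candidates, the candidate of $G$ wins when $M_G>\eta M_H$, and the candidate of $H$ wins when $M_G\le\eta M_H$.
If there is one candidate, she wins.
If there is none, the item is unsold.
\end{enumerate}

\emph{This is a seeded auction.}
It suffices to show that a winner still wins after weakly raising her bid and changing her seed arbitrarily.
Let the winner be $i\in G$; the argument for $H$ is the same.
The change does not affect the candidate of $H$, the judge of $H$, or the numbers $\xi_k$ for $k\in G$.
So if $i$ won by rule 1, she still does.

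Suppose that she won by rule 2.
She remains the candidate of $G$, so the judge of $G$ is the same buyer as before and is not $i$.
Thus $\eta$ and all the $\xi_k$ are unchanged.
Rule 1 still selects nobody in $H$, because $M_G$ has not decreased.
It selects nobody in $G\setminus\{i\}$, because those buyers still have $v_k/\xi_k\le M_H$.
The comparison in rule 2 can only move in her favor.
So she wins by one of the two rules.

\emph{The mean is soft.}
A buyer who bids zero never wins by rule 1, and she is a candidate with probability zero.
At a profile with $M_G,M_H>0$, the distribution of the candidates is continuous in the bids.
For fixed candidates, the comparisons that determine the outcome are almost surely strict at this profile, so the conditional winning probabilities are continuous too.
Near a profile with $M_G>M_H=0$ we have $M_G>2M_H$, so rule 1 always applies.
The winner is then the maximizer of $v_i/\xi_i$ over $G$, whose distribution is continuous.
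The case $M_H>M_G=0$ is symmetric.

\emph{The waste.}
If $M_G,M_H>0$, the item is unsold only when neither group has a candidate.
By independence, this has probability at most $\eps_G\eps_H$.
If exactly one of $M_G$ and $M_H$ is positive, rule 1 always sells the item.
\end{proof}

\end{document}
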